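\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\err{\mathrm{err}}
\def\ind#1{\mathbf{1}\{#1\}}

\title{Limits of Adaptive Learning Rates in Conformal PID Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile tracker of conformal PID control has long-run coverage on every
bounded score sequence when its learning rate is constant. Its default rate is
instead a multiple $c$ of the largest score in a trailing window, and the
guarantee has been stated to carry over. We show that it does not. More
generally, among all rates that are fixed positive functions of the scores with
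fading memory, only the constants give coverage for every multiplier. For the
trailing maximum, with scores in $[1,R]$ and a window $\Delta$ that is long
enough compared with $1/c$, we determine the worst-case coverage up to a factor
$1+O(c+1/\Delta)$. At nominal level $90\%$, with $c=0.1$ and $\Delta=R=100$, it
lies between $59.6\%$ and $60.7\%$. Adding the tangent integrator to the
tracker's output restores coverage, but can make the sets useless. If
$\Delta>2\lceil1/\alpha\rceil$, where $\alpha$ is the target miscoverage, then
there are scores taking two arbitrarily close values on which this controller
returns the full set or the empty set in all but a vanishing fraction of rounds.
\end{abstract}

\section{Introduction}

The size of a forecaster's errors often changes over time. An online method for
calibrating prediction sets must choose how large a correction to make after
each observation, and it is natural to let this choice follow the recent errors.
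This paper asks whether the coverage guarantee survives when it does.

We use the adversarial setting of \cite{GC21,ACT23}. In round $t$ we choose a
threshold $q_t$ and report all responses whose conformal score is at most $q_t$.
We then observe the score $s_t$ of the true response. For a target
$\alpha\in(0,1)$, write
\[
\err_t=\ind{s_t>q_t},\qquad g_t=\err_t-\alpha,\qquad E_T=\sum_{t=1}^T g_t .
\]
Round $t$ is an \emph{error} if $\err_t=1$ and a \emph{cover} otherwise. The
coverage through time $T$ is $1-\alpha-E_T/T$, and \emph{long-run coverage} means
that $E_T=o(T)$.

The first component of the conformal PID controller of Angelopoulos, Cand\`es,
and Tibshirani \cite{ACT23} is the \emph{quantile tracker}, or P controller,
\begin{equation}
\label{eq:tracker}
q_{t+1}=q_t+\eta_t g_t .
\end{equation}
Their Proposition 1 gives $E_T=O(1)$ for bounded scores and any constant rate
$\eta_t=\eta>0$. Their experiments use
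\begin{equation}
\label{eq:default}
\eta_t=cB_t,\qquad B_t=\max\{s_i:\max(1,t-\Delta+1)\le i\le t\},
\end{equation}
with default multiplier $c=0.1$. A footnote in their Section 2.1 says that this
version inherits a coverage guarantee from the theory of error integration. We
show that the footnote is incorrect, and we determine how far the constant-rate
guarantee does extend. The numbered results of \cite{ACT23} are not contradicted.

\subsection{Peek at results: theory}

All of our examples use the identity $E_T=\sum_{t\le T}(q_{t+1}-q_t)/\eta_t$. If
the threshold rises while the rate is small and falls back while the rate is
large, it returns to its starting point with a net coverage error. Repeating the
cycle makes that error grow linearly.

\paragraph{Rates that forget the past.}
Let the scores lie in $[a,b]$, where $a<b$, and consider
\begin{equation}
\label{eq:rule}
\eta_t=c\,\phi(s_t,s_{t-1},\dots),\qquad \phi:[a,b]^{\N}\to(0,\infty),
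\end{equation}
with $s_i=a$ for $i\le0$. Let $\omega(n)$ be the supremum of
$|\phi(u)-\phi(u')|$ over histories that agree in their $n$ most recent entries.
We say that $\phi$ has \emph{fading memory} if $\omega(n)\to0$. This includes
every positive function of a trailing window, continuous or not, and
exponentially weighted averages of positive scores.

\begin{theorem}
\label{thm:rigid}
Fix $\alpha\in(0,1)$, and let $\phi$ have fading memory and be nonconstant. There
are $c_0,\delta>0$ such that, for every $c\in(0,c_0]$ and every $q_1$, the
tracker with rate \eqref{eq:rule} satisfies
\[
\liminf_{T\to\infty}|E_T|/T\ge\delta
\]
on some score sequence taking finitely many values in $[a,b]$.
\end{theorem}

Thus a fading-memory rule has long-run coverage on all sequences, for every
multiplier, if and only if it is constant. The gap $\delta$ does not shrink with
the multiplier.

\paragraph{The trailing maximum.}
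For the rule \eqref{eq:default} we can compute the loss in coverage, including at
the default multiplier. The rule is scale equivariant, so we normalize positive
scores to lie in $[1,R]$, with $R>1$. Put
\[
\lambda=1+c(1-\alpha),\qquad q_-=1-\alpha cR .
\]
For $\gamma\ge1$, let $\kappa_\gamma$ be the root in $(1/R,1)$ of
\begin{equation}
\label{eq:kappa}
\gamma\kappa\log(\kappa R)-q_-(\kappa-1/R)=c\Delta(1-\alpha)(1-\kappa).
\end{equation}
The root is unique, since on this interval the left side increases from zero and
the right side decreases to zero.

\begin{theorem}
\label{thm:max}
Consider the tracker with rate \eqref{eq:default} and scores in $[1,R]$.
\begin{enumerate}
\item[(a)] If $(1-\alpha)\Delta\ge1/c+1$, then for every $q_1$ and every score
sequence, the lower limit of the coverage is at least $(1-\alpha)\kappa_\lambda$.
\item[(b)] If $\alpha\Delta\ge\kappa_1/c+2$, then for $q_1=q_-$ there is a
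periodic score sequence whose limiting coverage is at most
$\big(1-\alpha+\frac{2}{\Delta-1}\big)\kappa_1$.
\end{enumerate}
Moreover, $\kappa_1/\lambda\le\kappa_\lambda\le\kappa_1\le\Delta/(\alpha R)$.
\end{theorem}

Both conditions hold when $\min(\alpha,1-\alpha)\Delta\ge1/c+2$. For fixed
$\alpha$, the worst coverage over scores and initial thresholds is then
$(1-\alpha)\kappa_1$ up to a factor $1+O(c+1/\Delta)$, uniformly in $R$. It tends
to zero as $R$ grows.

\paragraph{Adding the integrator.}
The tangent integrator of \cite{ACT23} is
\begin{equation}
\label{eq:tan}
r_t(x)=K_{\mathrm I}\tan\Big(\frac{\pi x}{2h(t)}\Big),\qquad
h(t)=\frac{\pi C_{\mathrm{sat}}\,t}{2\log t},
\end{equation}
with $r_1=0$ and $r_t(x)=\pm\infty$ when $\pm x\ge h(t)$. It can be combined with
the tracker in two ways:
\begin{align}
\label{eq:parallel}
\text{parallel:}\quad & p_{t+1}=p_t+\eta_tg_t,\qquad q_{t+1}=p_{t+1}+r_t(E_t),\\
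\label{eq:incremental}
\text{incremental:}\quad & q_{t+1}=q_t+\eta_tg_t+r_t(E_t).
\end{align}
The parallel form is the main iteration of \cite{ACT23}, with the tracker as the
scorecaster. It has long-run coverage by their Theorem 1, with error
$O(1/\log T)$. The incremental form is the PI controller as written in their
Section 2.4.

\begin{theorem}
\label{thm:pi}
Fix any $R>1$ and $c,K_{\mathrm I},C_{\mathrm{sat}}>0$. Use the rate
\eqref{eq:default} and the integrator \eqref{eq:tan}, and start from $p_1=q_1=1$.
\begin{enumerate}
\item[(a)] If $\Delta>2\lceil1/\alpha\rceil$, there is a score sequence in
$\{1,R\}$ on which the parallel form has $E_T=h(T)+O(1)$ and
\[
\frac1T\sum_{t=1}^T\ind{q_t=+\infty}\to1-\alpha,\qquad
\frac1T\sum_{t=1}^T\ind{q_t<0}\to\alpha .
\]
\item[(b)] If $\alpha<1/2$, there is a score sequence in $\{1,R\}$ on which the
incremental form either reaches an infinite threshold or has
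$\limsup_T|E_T|/h(T)>0$.
\end{enumerate}
\end{theorem}

For a nonnegative score function, such as the absolute residual, a negative
threshold gives the empty set. In part (a), then, almost every set is full or
empty, although the scores are as close to constant as we like. The rate
$1/\log T$ is attained as well. With a constant learning rate, the same
controller has $E_T=O(1)$ and eventually bounded thresholds on every bounded
sequence. In part (b), note that an infinite threshold never becomes finite again.

\subsection{Peek at results: examples}

Table \ref{tab:examples} evaluates the trailing maximum at its default
multiplier. Each example is a seasonal pattern: the scores stay low, grow
geometrically, spike once, and return to their lowest value. A tenfold range in
the scores is enough to double the miscoverage. In every row, no sequence can do
more than about one percentage point worse than the example.

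\begin{table}[ht]
\centering
\begin{tabular}{rccc}
\toprule
$R$ & Guaranteed coverage & Coverage of a periodic example & Its initial threshold\\
\midrule
10 & 0.768 & $98/126\approx0.778$ & $0.9$\\
100 & 0.596 & $97/160\approx0.606$ & $0$\\
1000 & 0.331 & $94/280\approx0.336$ & $-9$\\
\bottomrule
\end{tabular}
\caption{Limiting coverage of the quantile tracker on scores in $[1,R]$, with
nominal level $0.9$, $c=0.1$, and $\Delta=100$. The entries are derived in
Section \ref{sec:examples}.}
\label{tab:examples}
\end{table}

\subsection{Related work}

The closest result is Theorem 2 of Angelopoulos, Barber, and Bates \cite{ABB24}.
If the scores and $q_1$ lie in an interval of length $B$, it gives
\begin{equation}
\label{eq:abb}
|E_T|\le\Big(B+\max_{t\le T}\eta_t\Big)
\Big(\eta_1^{-1}+\sum_{t=2}^T|\eta_t^{-1}-\eta_{t-1}^{-1}|\Big).
\end{equation}
This is a sufficient condition for coverage, and does not say what happens when
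$1/\eta_t$ keeps oscillating. For the trailing maximum, its worst-case bound on
$|E_T|/T$ exceeds one in every row of Table \ref{tab:examples}. We are not aware
of an earlier characterization of the valid fading-memory rates, or of matching
bounds for \eqref{eq:default}.

Other approaches to tuning use expert aggregation, scale-free updates, or betting
\cite{BWXB23,GC24,LDO26}. They are not of the form \eqref{eq:rule}, and our
results do not concern them. Recent lower bounds measure what worst-case coverage
costs in set size or conditional coverage \cite{Sri25,Liu26,GBM26,LRC26}. Our
question is whether a given class of controllers has that coverage at all.

The idea that a step size with short memory can be defeated by a periodic input
appears in the counterexample to Adam of Reddi, Kale, and Kumar \cite{RKK18}. The
proof of Theorem \ref{thm:rigid} tests an identity on periodic orbits, in the
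manner of Liv\v{s}ic \cite{Liv72}. The behavior in Theorem \ref{thm:pi}(a) is a
form of what control theory calls integrator windup \cite{AM08}.

\section{Methods}

We treat general rates first, then the trailing maximum, and then its interaction
with the integrator.

\subsection{Fading-memory rates}

A \emph{word} is a finite sequence $u=(u_1,\dots,u_n)$ in $[a,b]$, and $u^m$
denotes $m$ copies of it. Let $\phi_j(u)$ be the value of $\phi$ at position $j$
when $u$ has been repeated through the infinite past. For $y\in(a,b)$ that is not
a letter of $u$, define
\[
g^y(s)=\ind{s>y}-\alpha,\qquad N_y(u)=\sum_j g^y(u_j),\qquad
D_y(u)=\sum_j\phi_j(u)g^y(u_j).
\]
While the threshold stays near $y$, one period adds $N_y(u)$ to the coverage error
and $cD_y(u)$ to the threshold. Coverage forces these two quantities to be
proportional. Write $\eta_0=\phi(b,b,\dots)$.

\begin{proposition}
\label{prop:gap}
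Let $\phi$ have fading memory. If $D_y(u)\ne\eta_0N_y(u)$ for some $u$ and $y$,
then the conclusion of Theorem \ref{thm:rigid} holds.
\end{proposition}

\begin{proof}
Fix $y$ and drop it from the notation. Let $A$ consist of $a$, $b$, and the
letters of $u$. Fading memory makes $\phi$ continuous on the compact space
$A^{\N}$, so it is bounded there between two positive constants. Let $v$ be a
word over $A$. At the $i$th position of a block $v^m$, the value of $\phi$ is
within $\omega(i)$ of its periodic value. Hence
\begin{equation}
\label{eq:block}
\sum_{t\text{ in the block}}\phi(s_t,s_{t-1},\dots)\,g^y(s_t)=mD(v)+o(m),
\end{equation}
uniformly over preceding histories in $A$.

The one-letter words satisfy $D(b)=\eta_0N(b)>0$ and $D(a)<0$. We may assume that
$D(u)\ne0$. Indeed, if $D(u)=0$, then by \eqref{eq:block} the word $u^mb^m$ has
$D>0$ and $D\ne\eta_0N$ for large $m$.

We can now choose words $u^+,u^-$ with $D(u^+)>0>D(u^-)$ and with different
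ratios $N/D$. If $D(u)<0$, take $b$ and $u$. Otherwise take $u^-=a$, and let
$u^+$ be one of $u,b$ whose ratio differs from that of $a$. Choose $\nu$ strictly
between the two ratios. The numbers $N(u^\pm)-\nu D(u^\pm)$ are nonzero and have a
common sign $\sigma$. By \eqref{eq:block}, we can fix $m$ and $\delta>0$ so that,
after any history in $A$,
\begin{itemize}
\item the sum of $\phi\,g^y$ is positive over $(u^+)^m$ and negative over
$(u^-)^m$;
\item the average of $\sigma(1-\nu\phi)g^y$ over either block is at least
$\delta$.
\end{itemize}

Let $\epsilon$ be the distance from $y$ to $A$. Choose $c_0$ so that, for
$c\le c_0$, every single learning rate and the sum of the rates in either block
are at most $\epsilon/3$. First play the score $b$ if $q_t<y$ and the score $a$
otherwise, until $|q_t-y|\le\epsilon/3$. From then on, play the block $(u^+)^m$
if the threshold is at most $y$, and $(u^-)^m$ otherwise. The threshold is within
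$\epsilon/3$ of $y$ between blocks and within $2\epsilon/3$ throughout, so
$g_t=g^y(s_t)$. Finally,
\[
E_T=\sum_{t=1}^T(1-\nu\eta_t/c)g_t+\frac{\nu}{c}(q_{T+1}-q_1),
\]
which gives $\sigma E_T\ge\delta T-O(1)$.
\end{proof}

To finish, we vary $y$ and use the fact that $\phi$ cannot see future scores.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Put $\psi=\phi-\eta_0$. By Proposition \ref{prop:gap}, it suffices to show that
$\psi=0$ whenever
\begin{equation}
\label{eq:cycles}
\sum_j\psi_j(u)g^y(u_j)=0\quad\text{for every word $u$ and every $y\in(a,b)$ not
in $u$.}
\end{equation}
Fix $v\in(a,b)$. Subtracting \eqref{eq:cycles} for $y$ just above $v$ from the
same equation for $y$ just below $v$ gives $\sum_{j:u_j=v}\psi_j(u)=0$. Apply
this to the word $a^mu$ and let $m\to\infty$. By fading memory,
\[
\sum_{j:u_j=v}\psi(u_j,\dots,u_1,a,a,\dots)=0 .
\]
The same identity holds for every prefix of $u$, so each term is zero. Using
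fading memory again, $\psi$ vanishes on every history whose most recent entry
lies in $(a,b)$.

Now apply \eqref{eq:cycles} to $v^mu$. The first $m$ terms vanish, and letting
$m\to\infty$ gives
\[
\sum_j\psi(u_j,\dots,u_1,v,v,\dots)\,g^y(u_j)=0 .
\]
Again this holds for every prefix, with the same $y$, and $g^y$ is never zero. So
$\psi$ vanishes on all histories that are equal to $v$ far enough in the past. By
fading memory it vanishes everywhere.
\end{proof}

\subsection{The trailing maximum}

In this subsection $\eta_t=cB_t$ and $s_t\in[1,R]$. An error has
$q_t<s_t\le B_t$, and a cover has $q_t\ge1$. Therefore
\begin{equation}
\label{eq:range}
q_{t+1}<\lambda B_t\ \text{ after an error},\qquad
q_{t+1}\ge1-\alpha cB_t\ \text{ after a cover}.
\end{equation}
Every round with $q_t<1$ is an error and every round with $q_t\ge R$ is a cover.
So the threshold enters $[q_-,\lambda R]$ in finite time and stays there.

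We begin with the guarantee. The adversary profits when $B_t$ falls, but after a
rise it must wait $\Delta$ rounds for the next fall. The proof weighs the profit
against the wait, with one potential for rising $B_t$ and another for falling
$B_t$.

\begin{proposition}
\label{prop:guarantee}
Suppose that $(1-\alpha)\Delta\ge1/c+1$ and $q_1\in[q_-,\lambda R]$. Put
$\beta=(1-\alpha)(1-\kappa_\lambda)$. Then, for all $T$,
\[
E_T\le\beta(T+\Delta)+1/c+1 .
\]
For arbitrary $q_1$, the same bound holds for the sum of $g_t$ over any $T$
consecutive rounds after the threshold has entered $[q_-,\lambda R]$.
\end{proposition}

\begin{proof}
We number the rounds under consideration $1,\dots,T$. Write
$\kappa=\kappa_\lambda$, $W=c\beta\Delta$, and $d_t=q_{t+1}-q_t$. Define
\[
\bar f(B)=\frac1B-\frac1R,\qquad f(B)=\Big(\frac\kappa B-\frac1R\Big)_+,\qquad
\rho_t=\bar f(B_t)d_t-c\beta=c(g_t-\beta)-\frac{d_t}{R}.
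\]
Since $\sum_td_t\le\lambda R-q_-\le(1+c)R$, it suffices to prove that
$\sum_t\rho_t\le W$. On $[1,R]$ we have $0\le\bar f(B)-f(B)\le(1-\kappa)/B$.
Together with $d_t\le c(1-\alpha)B_t$, this gives
\begin{equation}
\label{eq:rho}
\rho_t\le f(B_t)d_t\qquad\text{and}\qquad\rho_t\le\bar f(B_t)d_t .
\end{equation}

\emph{Step 1: the potentials.} For $q\ge q_-$ and $B\in[1,R]$, let
\[
U(q,B)=\int_q^\infty f\big(\max(z/\lambda,B)\big)\,dz,\qquad
V(q,B)=\max\big\{U(q,1),\ W-\bar f(B)(q-q_-)\big\}.
\]
Direct integration and \eqref{eq:kappa} give
$U(q_-,1)=\lambda\kappa\log(\kappa R)-q_-(\kappa-1/R)=W$. Hence
\[
0\le U(q,B)\le U(q,1)\le V(q,B)\le W .
\]
Also, $U$ is convex in $q$ and nonincreasing in $B$, while $V$ is nondecreasing
in $B$. With $B=B_t$, we claim that
\begin{align}
\label{eq:U}
\rho_t+U(q_{t+1},B)&\le U(q_t,B) &&\text{in every round},\\
\label{eq:U1}
\rho_t+U(q_{t+1},1)&\le U(q_t,1) &&\text{in every error},\\
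\label{eq:V}
\rho_t+V(q_{t+1},B)&\le V(q_t,B) &&\text{in every round}.
\end{align}
In an error, $[q_t,q_{t+1}]$ lies below $\lambda B$. On this interval the
integrand of $U(\cdot,B)$ equals $f(B)$, and that of $U(\cdot,1)$ is at least
$f(B)$. In a cover, $d_t<0$ and the integrand of $U(\cdot,B)$ is at most $f(B)$.
So \eqref{eq:rho} proves \eqref{eq:U} and \eqref{eq:U1}.

For \eqref{eq:V}, the linear branch of $V$ is handled by the second inequality in
\eqref{eq:rho}. In an error, the other branch is handled by \eqref{eq:U1}. In a
cover, consider
\[
z\mapsto U(z,1)-\bar f(B)(q_t-z),\qquad z\in[q_-,q_t].
\]
This function is convex, and its endpoint values are the two branches of
$V(q_t,B)$. Its value at $z=q_{t+1}$ is thus at most $V(q_t,B)$, which completes
the proof of \eqref{eq:V}.

\emph{Step 2: between peaks.} A \emph{peak} of height $H$ is an interval of
rounds on which $B_t=H$, with a smaller value immediately before it and
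immediately after it, all within $1,\dots,T$. The first score of a peak equals
$H$, so a peak lasts at least $\Delta$ rounds. Once the peaks are removed, each
remaining interval of rounds splits into a \emph{falling} stretch, where $B_t$ is
nonincreasing, followed by a \emph{rising} stretch, where it is nondecreasing.
Either stretch may be empty.

We prove by induction that
\begin{equation}
\label{eq:invariant}
(\text{sum of $\rho_t$ through the end of a peak})+V(y,H)\le W,
\end{equation}
where $H$ is the height of the peak and $y$ is the threshold after its last
round. Before the first peak we start from the empty sum and $V(q_1,R)\le W$.

Consider the next peak, with height $H$ and initial threshold $x$, and let $S$ be
the sum of $\rho_t$ before it. Along the preceding falling stretch, apply
\eqref{eq:V} and the monotonicity of $V$ in $B$, and then use
$V(\cdot,B)\ge U(\cdot,1)$. For the rising stretch there are two cases.
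\begin{itemize}
\item[(i)] It has no cover. Then \eqref{eq:U1} gives $S+U(x,1)\le W$.
\item[(ii)] It has a cover. Then \eqref{eq:U} and the monotonicity of $U$ in $B$
give $S+U(x,H)\le W$. Applying \eqref{eq:range} to its last cover also gives
$x\ge1-\alpha cH$.
\end{itemize}

\emph{Step 3: across a peak.} Let $P$ be the sum of $\rho_t$ over the peak. We
must show that $P+V(y,H)$ is at most $U(x,1)$ in case (i), and at most $U(x,H)$
in case (ii). Since the peak has at least $\Delta$ rounds,
\begin{equation}
\label{eq:peak}
P\le\bar f(H)(y-x)-W .
\end{equation}
So $P$ plus the linear branch of $V(y,H)$ is at most $\bar f(H)(q_--x)\le0$. If
$y\le x$, then also $P+U(y,1)\le0$. It remains to bound $P+U(y,1)$ when $y>x$.
The peak then contains an error, so $y\le\lambda H$.

In case (i), \eqref{eq:rho} gives $P\le f(H)(y-x)\le U(x,1)-U(y,1)$, as required.
In case (ii), \eqref{eq:peak} bounds $P+U(y,1)$ by the value at $z=y$ of
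\[
z\mapsto\bar f(H)(z-x)-W+U(z,1),\qquad z\in[x,\lambda H].
\]
This function is convex and is at most zero at $z=x$. At the other endpoint we
have $U(\lambda H,1)=U(x,H)-f(H)(\lambda H-x)$ and $\lambda H-x\le(1+c)H$. Its
value there is therefore at most
\[
U(x,H)+(1-\kappa)\big(1+c-c(1-\alpha)\Delta\big)\le U(x,H).
\]
This proves \eqref{eq:invariant}. Applying \eqref{eq:V} and \eqref{eq:U} to the
final falling and rising stretches, and using $U\ge0$, gives $\sum_t\rho_t\le W$.
\end{proof}

Next we build the periodic examples. For $\theta\in[1,R]$, define a climb by
\begin{equation}
\label{eq:climb}
z_0(\theta)=q_-,\qquad
\sigma_i(\theta)=\min\{R,\ \theta\max(z_{i-1}(\theta),1)\},\qquad
z_i(\theta)=z_{i-1}(\theta)+c(1-\alpha)\sigma_i(\theta).
\end{equation}

\begin{proposition}
\label{prop:cycle}
Let $k\ge0$ and $M$ be integers with $M\le\Delta-1$ and
$M\le(1-\alpha)(\Delta+k)$. Put
\[
x=q_-+cR\big(M-(1-\alpha)\Delta\big),
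\]
and suppose that $z_k(1)<x$. Then there is a score sequence in $[1,R]$ with
period $\Delta+k$ on which the tracker started at $q_-$ has exactly $M$ covers in
every period.
\end{proposition}

\begin{proof}
We have $z_k(R)=q_-+kc(1-\alpha)R\ge x$. By continuity, $z_k(\theta)=x$ for some
$\theta\in(1,R]$. Let one period consist of
\[
\sigma_1(\theta),\dots,\sigma_k(\theta),\ R,\ \underbrace{1,\dots,1}_{\Delta-1}.
\]
Suppose that a period starts at threshold $q_-$. Its first $k+1$ scores are
nondecreasing, and any earlier scores in the window equal 1, so $B_t=s_t$ in
these rounds. The rounds with $\sigma_i(\theta)<R$ come first, and they are errors
because $\theta>1$. Every other round of the period has rate $cR$. If the period
has $M'$ covers, it therefore ends at the threshold
\[
q'=x+cR\big((1-\alpha)\Delta-M'\big)=q_-+cR(M-M').
\]
Since $q'\ge q_-$, we have $M'\le M$. If the last $\Delta-1$ rounds are all
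covers, then $M'\ge\Delta-1\ge M$. Otherwise the last error occurs at a score of
1, so $q'<1+(1-\alpha)cR=q_-+cR$, and again $M'\ge M$. Thus $M'=M$ and $q'=q_-$,
and the period repeats.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Part (a) follows from Proposition \ref{prop:guarantee}. For part (b), write
$\kappa=\kappa_1$ and define
\[
G(z)=\frac1{c(1-\alpha)}\int_{q_-}^z\frac{du}{\max(u,1)},\qquad
G^*=G(\kappa R),\qquad M^*=(1-\alpha)\Delta+\frac{\kappa R-q_-}{cR}.
\]
Equation \eqref{eq:kappa} says that $M^*=(1-\alpha)\kappa(\Delta+G^*)$. Take
$M=\lceil M^*\rceil$ and $k=\lceil G^*\rceil-1$. Then
\[
\frac M{\Delta+k}\le\frac{M^*+1}{\Delta+G^*-1}
\le(1-\alpha)\kappa\,\frac{1+1/((1-\alpha)\Delta)}{1-1/\Delta}
\le\Big(1-\alpha+\frac2{\Delta-1}\Big)\kappa .
\]
If $M>(1-\alpha)(\Delta+k)$, the right side exceeds $1-\alpha$, and constant
scores prove the claim. Otherwise we check the remaining conditions of
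Proposition \ref{prop:cycle}. The assumption on $\Delta$ gives
$M^*<(1-\alpha)\Delta+\kappa/c+1\le\Delta-1$, so $M\le\Delta-1$. Each step of
\eqref{eq:climb} with $\theta=1$ increases $G$ by at most one. Hence
$G(z_k(1))\le k<G^*$, and $z_k(1)<\kappa R\le x$. This proves (b).

The left side of \eqref{eq:kappa} increases with $\gamma$, so
$\kappa_\lambda\le\kappa_1$. Replacing $(\gamma,\kappa)=(1,\kappa_1)$ by
$(\lambda,\kappa_1/\lambda)$ increases the right side and decreases the left side
by $\kappa_1(\log\lambda-q_-(1-1/\lambda))\ge0$. So
$\kappa_\lambda\ge\kappa_1/\lambda$ when $\kappa_1/\lambda>1/R$, and this is
trivial otherwise. Finally, $\kappa\log(\kappa R)\ge\kappa-1/R$, so
\eqref{eq:kappa} gives $\alpha(\kappa_1R-1)\le(1-\alpha)\Delta$. This implies
$\kappa_1\le\Delta/(\alpha R)$.
\end{proof}

\subsection{Error integration}

The scores now lie in $\{1,R\}$. Call a round \emph{fast} if $B_t=R$ and
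\emph{slow} if $B_t=1$, and put $\ell=\lceil1/\alpha\rceil$. For the parallel
form, we time the high scores so that slow rounds occur regularly and are always
errors. The tracker's state then drifts down linearly, and the integrator can
offset this only by approaching its pole.

\begin{proof}[Proof of Theorem \ref{thm:pi}(a)]
\emph{Step 1: coordinates.} Begin with scores equal to 1. During this phase
$q_{t+1}=1+cE_t+r_t(E_t)$, so round $t+1$ is an error exactly when $E_t<0$. Hence
$E_t\in[0,1-\alpha)$ infinitely often. Let $\delta=(1-\alpha)/(2R)$. End the phase
at such a time $t_0$, chosen so large that $0\le h(t+1)-h(t)\le\delta$ for all
$t\ge t_0$.

The function $F_t(x)=cRx+r_t(x)$ is an increasing bijection from $(-h(t),h(t))$
to the real line. For $t\ge t_0$, define
\[
y_t=1+cRE_t-p_{t+1},\qquad x_t=F_t^{-1}(y_t),\qquad z_t=E_t-x_t .
\]
Then
\begin{equation}
\label{eq:coordinates}
q_{t+1}=1+F_t(E_t)-y_t,\qquad\text{so}\qquad q_{t+1}<1\iff z_t<0 .
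\end{equation}
Initially $y_{t_0}=c(R-1)E_{t_0}\ge0$, so $0\le x_{t_0}\le E_{t_0}$, and
$z_{t_0}$ belongs to
\[
J=[-\alpha-\delta,\,1-\alpha).
\]

A fast round leaves $y_t$ unchanged, and a slow error increases it by
$c(R-1)(1-\alpha)$. These are the only rounds we will use, so $y_t$ and $x_t$
stay nonnegative. For $0\le x<h(t)$,
\[
F_{t+1}(x)\le F_t(x)\le F_{t+1}\big(xh(t+1)/h(t)\big).
\]
It follows that a fast round increases $x_t$ by an amount in $[0,\delta]$. Since
$F_t'\ge cR$, a slow error increases $x_t$ by a nonnegative amount that is at
most $\delta+(1-\alpha)(1-1/R)\le1-\alpha$. In particular, a slow error from a
negative $z_t\in J$ gives $z_{t+1}\in J$.

\emph{Step 2: forcing a slow error.} Suppose that $z_t\in J$. We construct a block
of at most $\Delta+\ell$ rounds that ends with a slow error and is otherwise
fast. Put $x_i^0=F_i^{-1}(y_t)$ for $i\ge t$, and define a reference path by
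\[
z_t^0=z_t,\qquad
z_{i+1}^0=z_i^0+\ind{z_i^0<0}-\alpha-(x_{i+1}^0-x_i^0).
\]
This path stays in $J$. It falls by at least $\alpha$ whenever it is nonnegative,
so any $\ell$ consecutive values include a negative one. Choose
$j\in\{1,\dots,\ell\}$ with $z^0_{t+j+\Delta-1}<0$. Play the score $R$ in rounds
$t+1$ and $t+j$, which may coincide, and the score 1 in the other rounds through
$t+j+\Delta$. All these rounds are fast except the last, which is slow.

During the fast rounds, $z_i-z_i^0$ is an integer. If it is zero, then by
\eqref{eq:coordinates} a score of 1 keeps it at zero, and a score of $R$ takes it
to zero or one. If it is positive, then $z_i\ge1-\alpha-\delta>0$. A score of 1
is then covered, so the difference drops by one when $z_i^0<0$ and is otherwise
unchanged. A score of $R$ changes it by at most one. Thus the difference lies in
$\{0,1,2\}$ after round $t+j$, and the next $\Delta-1\ge2\ell$ rounds bring it to
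zero. So $z_{t+j+\Delta-1}$ is a negative element of $J$, the last round is an
error, and the block ends in $J$. Repeat this construction forever. Then
$|z_t|\le3$ for all $t\ge t_0$, and $\liminf_t y_t/t>0$.

\emph{Step 3: saturation.} Fix $\epsilon\in(0,1)$. For large $t$,
\[
F_t(h(t)-\epsilon)\le cRh(t)+K_{\mathrm I}\cot\frac{\pi\epsilon}{2h(t)}
\le\Big(cR+\frac{2K_{\mathrm I}}{\pi\epsilon}\Big)h(t)=o(t).
\]
Since $y_t$ grows linearly, eventually $h(t)-\epsilon<x_t<h(t)$. This proves that
$E_t=h(t)+O(1)$. By \eqref{eq:coordinates}, it also follows for large $t$ that
$q_{t+1}<0$ whenever $E_t\le h(t)-\epsilon$. When $E_t\ge h(t)$, we have
$q_{t+1}=+\infty$. In every remaining round, the fractional part of
$h(t)+\alpha t$ is less than $\epsilon$, because $E_t+\alpha t$ is an integer.

The sequence $h(t)+\alpha t$ is equidistributed modulo one. To see this, we use
the Kusmin--Landau inequality \cite[Theorem 2.1]{GK91}: if $\varphi'$ is
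continuous and monotone on an interval and stays at distance at least $\mu>0$
from the integers, then the sum of $e^{2\pi i\varphi(t)}$ over the integers in
that interval is $O(1/\mu)$. Take $\varphi(t)=n(h(t)+\alpha t)$ for a nonzero
integer $n$. Eventually $h'$ decreases to zero, at the rate $1/\log t$. So,
whether or not $n\alpha$ is an integer, the inequality applies on $[t_n,T]$ for
some fixed $t_n$, with $\mu$ of order $1/\log T$. The sum is $O(\log T)$, and
Weyl's criterion gives equidistribution.

The rounds with $0\le q_t<\infty$ thus have upper density at most $\epsilon$, for
every $\epsilon$. Outside them, errors are the rounds with $q_t<0$ and covers are
the rounds with $q_t=+\infty$. Since $E_T=o(T)$, the two densities are $\alpha$
and $1-\alpha$.
\end{proof}

For the incremental form it is easier to make the slow rounds covers.

\begin{proof}[Proof of Theorem \ref{thm:pi}(b)]
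Now write $z_t=(q_t-1)/(cR)$. We play in blocks for as long as the threshold is
finite. If a block starts in round $t$, choose $j\in\{1,\dots,\ell\}$ so that the
fractional part of $z_t-(j+\Delta-1)\alpha$ lies in $[1/2-\alpha,1/2]$. This is
possible because these $\ell$ points meet every closed arc of length $\alpha$.
Play $j$ scores equal to $R$, followed by $\Delta$ scores equal to 1. Only the
last round of the block is slow.

Suppose that all thresholds are finite and $E_t=o(h(t))$, so that
$r_t(E_t)\to0$. Then eventually every error raises the threshold, and every cover
lowers it, by an amount bounded away from zero and infinity. Hence $q_t$ is
bounded and $\liminf_t z_t\ge-\alpha$.

Each fast round changes $z_t$ by $-\alpha+o(1)$ modulo one. So in a slow round,
$z_t$ is within $o(1)$ of $[1/2-\alpha,1/2]$ modulo one. A negative value would be
at most $-1/2+o(1)$, which is eventually impossible because $\alpha<1/2$. All late
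slow rounds are therefore covers. If $n_T\ge T/(\Delta+\ell)-1$ counts the slow
rounds, then summing \eqref{eq:incremental} gives
\[
q_{T+1}-q_1=cRE_T+c(R-1)\alpha\,n_T+o(T).
\]
The right side grows linearly, while the left side is bounded. This is a
contradiction.
\end{proof}

\subsection{Putting it all together}

The saturation argument of \cite{ACT23} needs a large value of $E_t$ to force a
large threshold. Under \eqref{eq:default}, the threshold is
$q_1+c\sum_{i\le t}B_ig_i$. Each past round keeps the weight it had when it
occurred, and this weighted sum can stay bounded while $E_t$ grows. Steps 1 and 2
in the proof of Theorem \ref{thm:pi}(a) also apply with $r_t=0$, where
$x_t=y_t/(cR)$. For every $R>1$ and $\Delta>2\ell$, they give a two-valued
sequence on which the tracker alone, started at 1, has
\[
E_T\ge\frac{(1-\alpha)(1-1/R)}{\Delta+\ell}\,T-O(1).
\]

Known arguments supply two repairs for scores in $[1,R]$. The first applies the
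current scale to the whole sum, taking $q_{t+1}=cB_tE_t$. Then $E_t\ge R/c$ forces
a cover and $E_t\le0$ forces an error, so $|E_T|\le R/c+1$ by the argument of
\cite[Proposition 2]{ACT23}. The second takes the maximum over the entire past.
Then $1/\eta_t$ is monotone, and \eqref{eq:abb} gives $E_T=O(1)$. This second
repair shows that fading memory cannot be dropped from Theorem \ref{thm:rigid}.

\section{Examples}
\label{sec:examples}

We verify Table \ref{tab:examples}, where $\alpha=c=0.1$ and $\Delta=100$. With
$\theta=1$, the climb \eqref{eq:climb} adds $0.09$ per round until it passes 1.
In all three cases it lands on $1.08$, and is then multiplied by $1.09$ per round.
Proposition \ref{prop:cycle} applies with the following values and gives coverage
$M/(100+k)$.

\begin{center}
\begin{tabular}{rrrrrlc}
\toprule
$R$ & $q_-$ & $M$ & $k$ & $x$ & $z_k(1)$ & Lower bound on $\kappa_\lambda$\\
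\midrule
10 & $0.9$ & 98 & 26 & $8.9$ & $1.08\cdot1.09^{24}<8.6$ & $0.8535$\\
100 & $0$ & 97 & 60 & $70$ & $1.08\cdot1.09^{48}<68$ & $0.663$\\
1000 & $-9$ & 94 & 180 & $391$ & $1.08\cdot1.09^{68}<380$ & $0.368$\\
\bottomrule
\end{tabular}
\end{center}

At each value in the last column, the left side of \eqref{eq:kappa} with
$\gamma=1.09$ is smaller than the right side. Multiplying these values by $0.9$
gives the guarantees in Table \ref{tab:examples}.

\section{Discussion}

A learning rate that keeps responding to recent scores gives up exact long-run
coverage, at least for small multipliers. For the trailing maximum, Theorem
\ref{thm:max} says how much is lost, and can be used to choose a window that
meets a required coverage level.

Our three theorems are worst-case statements about long sequences. They do not
conflict with the good finite-sample performance reported in \cite{ACT23}. Theorem
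\ref{thm:rigid} leaves open whether a particular nonconstant rule can be valid at
a particular large multiplier, and the guarantee in Theorem \ref{thm:max} needs
positive scores.

We close with two extensions, proved in the appendices. The first concerns rates
driven by recent errors. Some nonconstant rules of this kind are valid, but each
is a linear integrator plus a bounded scorecaster. Within this class, it gives a
converse to Theorem 1 of \cite{ACT23}.

\begin{proposition}
\label{prop:errors}
Let $\eta_t=c\,\phi(\err_t,\dots,\err_{t-\Delta+1})$ for some
$\phi:\{0,1\}^\Delta\to(0,\infty)$, with $\err_i=0$ for $i\le0$. The tracker has
long-run coverage for every $c>0$ and every score sequence in $[a,b]$ if and only
if there are $\eta_0>0$ and a function $\Psi$ such that, for all
$e\in\{0,1\}^\Delta$,
\begin{equation}
\label{eq:coboundary}
\big(\phi(e)-\eta_0\big)(e_1-\alpha)
=\Psi(e_1,\dots,e_{\Delta-1})-\Psi(e_2,\dots,e_\Delta).
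\end{equation}
In that case $q_{t+1}=\hat q_{t+1}+c\eta_0E_t$, where $\hat q_{t+1}$ is a fixed
function of the last $\Delta-1$ error indicators.
\end{proposition}

The second shows that the trailing maximum is biased even without an adversary.
Here the bias is conservative, and it may be very small for long windows.

\begin{proposition}
\label{prop:iid}
Let the scores be i.i.d.\ with a positive bounded density on $[1,R]$, and fix
$\Delta$. There is $\alpha^*<\alpha$ such that the tracker with rate
\eqref{eq:default} satisfies
\[
\lim_{c\to0}\ \limsup_{T\to\infty}
\bigg|\frac1T\sum_{t=1}^T\P(\err_t=1)-\alpha^*\bigg|=0 .
\]
\end{proposition}

We do not know whether the degeneration in Theorem \ref{th\string m:pi}(a) can
also occur on bounded i.i.d.\ scores.

\appendix

\section{Rates driven by errors}

\begin{proof}[Proof of Proposition \ref{prop:errors}]
Suppose that coverage holds. When the scores lie in $\{a,b\}$ and the threshold
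lies in $(a,b)$, we have $\err_t=\ind{s_t=b}$. The proof of Proposition
\ref{prop:gap} therefore applies to words over $\{a,b\}$, with
$\eta_0=\phi(1,\dots,1)$. Its block estimate holds uniformly over the preceding
errors, and its initial phase uses only upper and lower bounds on $\phi$.

It follows that the left side of \eqref{eq:coboundary} sums to zero over a period
of every periodic binary sequence. View this quantity as the weight of an edge
from $(e_2,\dots,e_\Delta)$ to $(e_1,\dots,e_{\Delta-1})$. The resulting directed
graph is strongly connected, and every closed walk has weight zero. So all walks
from the zero vertex to a given vertex have the same weight. Defining $\Psi$ to be
that weight proves \eqref{eq:coboundary}.

Conversely, summing \eqref{eq:coboundary} gives
$q_{t+1}=\hat q_{t+1}+c\eta_0E_t$, with
\[
\hat q_{t+1}=q_1+c\Psi(\err_t,\dots,\err_{t-\Delta+2})-c\Psi(0,\dots,0).
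\]
Both $q_t$ and $\hat q_t$ are bounded, so $E_t=O(1)$.
\end{proof}

\section{Independent scores}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
Let $F$ be the distribution function of the scores. For $t\ge\Delta$, the function
$w(s)=\E[B_t\mid s_t=s]$ is positive, and it is strictly increasing on $[1,R]$
because its derivative is $F(s)^{\Delta-1}$. Put
\[
m(q)=\E\big[w(s_t)(\ind{s_t>q}-\alpha)\big].
\]
This function is continuous, strictly decreasing on $[1,R]$, and has a unique
zero $q^*\in(1,R)$. At $F^{-1}(1-\alpha)$ it is the covariance of $w(s_t)$ with a
nonconstant increasing indicator, so it is positive there. Hence
$\alpha^*=1-F(q^*)$ is less than $\alpha$.

Take $c\le1$. After a deterministic finite time, the thresholds lie in
$[1-R,2R]$. The threshold $q_t'=q_{t-\Delta+1}$ is independent of the scores in
the current window, and $|q_t-q_t'|\le cR\Delta$. Since the density is bounded,
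replacing $q_t$ by $q_t'$ changes the error indicator with probability $O(c)$.
Expanding the square in \eqref{eq:tracker} gives, for all large $t$,
\[
\E(q_{t+1}-q^*)^2-\E(q_t-q^*)^2
=-2c\,\E\big|(q_t'-q^*)m(q_t')\big|+O(c^2),
\]
with a constant independent of $t$ and $c$. Summing over $t$, the time average of
$\E|(q_t-q^*)m(q_t)|$ has upper limit $O(c)$. For each fixed $\epsilon>0$, the
same is then true of $\P(|q_t-q^*|>\epsilon)$. The result follows from
$\P(\err_t=1)=\E[1-F(q_t)]$ and the continuity of $F$.
\end{proof}

\end{document}
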